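# The best worst-case convergence factor of simultaneous modulus-based iteration methods for linear complementarity problems with $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear complementarity problems whose system matrix $A\in\mathbb R^{n\times n}$ is an $H_+$-matrix with $\rho(|I-D_A^{-1}A|)\le\varrho<1$, where $D_A$ is the diagonal part of $A$. We study all stationary methods that take the modulus of one $n$-vector per step, otherwise use linear maps independent of the right-hand side, and store $e^{o(n)}$ numbers. Their best worst-case convergence factor is exactly $\varrho/(1+\sqrt{1-\varrho^2})$, even if the splittings, preconditioners and relaxation parameters are tailored to $A$. A one-sweep method with exact linear solves attains this factor globally. The same exponential rate limits sign-consistent nonstationary methods. For the five-point Laplacian, no stationary method of this type with polynomial storage has a mesh-independent factor. For symmetric positive definite matrices with condition number at most $\kappa$, sign-consistent methods that evaluate the moduli successively in a fixed ordering need at least $c\sqrt\kappa/\log\kappa$ sweeps to gain two digits in the worst case.

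**Keywords:** linear complementarity problem; modulus-based matrix splitting iteration method; two-sweep iteration; optimal parameter; lower bound; polynomial method

**Mathematics Subject Classification:** 65F10, 90C33, 68Q17

## 1. Introduction

Obstacle problems, quadratic programs and the pricing of American options all lead to the linear complementarity problem [1]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(A,q)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad v=Az+q\ge0,\qquad z^\top v=0.\tag{1.1}$$

Modulus methods go back to van Bokhoven [2]. They turn (1.1) into a sequence of linear systems with a fixed coefficient matrix. Bai [3] combined this idea with matrix splittings and obtained the modulus-based matrix splitting (MMS) method.

**Algorithm 1.1.** ([3]) (**The MMS method**) *Choose a splitting $A=M-N$, a positive diagonal matrix $\Omega$ and $\gamma>0$. Starting from $x^0$, iterate*
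$$(\Omega+M)x^{k+1}=Nx^k+(\Omega-A)|x^k|-\gamma q,\qquad z^k=(|x^k|+x^k)/\gamma .$$

Many modifications aim at faster convergence. They include two-step [4], multisplitting [5], accelerated [6], relaxation [7] and two-sweep [8] methods. Wu and Li [9] gave a new MMS (NMMS) method that works directly with $z$. Yu, Zhang, Chen and Han [10] added a second splitting, a second sweep and a relaxation parameter, which gives the new relaxed acceleration two-sweep MMS (NRATMMS) method.

**Algorithm 1.2.** ([10]) (**The NRATMMS method**) *Choose $A=M_1-N_1=M_2-N_2$, $\Omega=\Omega_1-\Omega_2=\Omega_3-\Omega_4$ with nonnegative diagonal $\Omega_i$, and $\theta\ge0$. Starting from $z^0,z^1$, iterate*
$$(\Omega_1+M_1)z^{k+1}=(N_1+\Omega_2)[\theta z^k+(1-\theta)z^{k-1}]+|(M_2-\Omega_3)z^k+(\Omega_4-N_2)z^{k-1}+q|-q .$$

Yu et al. prove convergence for $H_+$-matrices under conditions on the parameters. They select $\theta$ by experiment and leave the theoretical choice of optimal parameters open. The recent review [11] also lists the choice of parameters and splittings among the open directions.

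The usual analysis for $H_+$-matrices relies on comparison matrices. In the range $\Omega\ge D_A$, the analysis of Cvetković, Hadjidimos and Kostić [12] singles out $\Omega=D_A$. For symmetric positive definite (SPD) matrices, the parameters of the unsplit modulus method were studied in [13, 14]. That method is a Peaceman–Rachford iteration, for which contraction estimates are well developed [15, 16].

These results optimize within a given iteration formula. They do not say what another splitting or a longer memory could achieve. Oracle lower bounds such as [17, 18] do not answer this question either, because the designer of a splitting knows all of $A$. For a linear system, that knowledge gives convergence in one step.

The goal of this paper is to find the limit of the whole family. For $0<\varrho<1$, put
$$\omega=\sqrt{1-\varrho^2},\qquad r_*=\frac{\varrho}{1+\omega}=\sqrt{\frac{1-\omega}{1+\omega}} .\tag{1.2}$$
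We call a method *simultaneous* if each step takes the modulus of one $n$-vector, all components at once. Algorithms 1.1 and 1.2 are simultaneous for every splitting, triangular ones included. Our results are as follows.

(i) For every $H_+$-matrix with $\rho(|I-D_A^{-1}A|)\le\varrho$, the NMMS method with $M=A$ and $\Omega=\omega D_A$ converges globally with asymptotic factor at most $r_*$ (Theorem 3.1). The number of steps per digit is of order $(1-\varrho)^{-1/2}$, against $(1-\varrho)^{-1}$ for $\Omega=D_A$.

(ii) No stationary simultaneous method with subexponential storage has a smaller worst-case factor on this class (Theorem 4.1 and Corollary 4.1). Its matrices may be dense and may depend on $A$ in any way, but not on $q$. This is the main result. It solves the parameter problem of [10] in the minimax sense, with cost counted in iteration steps.

(iii) The rate $r_*^k$ also limits nonstationary simultaneous methods that satisfy a natural sign condition. This remains true if the best of a fixed finite number of methods is selected after $q$ is known (Theorem 5.1).

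(iv) Under the same sign condition, we give a lower bound for each individual SPD matrix (Theorem 5.2). We also give a worst-case SPD bound for methods that evaluate the moduli successively in a fixed ordering (Theorem 5.3).

(v) For the five-point Laplacian with mesh width $h$, every stationary simultaneous method with polynomial storage has factor at least $1-O(h\log(1/h))$ (Theorem 6.1).

The lower bounds rest on one observation. Near a nondegenerate solution, taking a modulus means multiplying by a sign matrix, so $k$ steps produce a polynomial of degree $k$ in the signs. This allows us to use the polynomial method of Minsky and Papert [19] and Nisan and Szegedy [20], in the way that Beals et al. [21] used it for quantum queries.

Section 2 collects notation and known results. Section 3 describes the class of methods and analyzes the optimal one. Sections 4 and 5 contain the lower bounds, Section 6 treats the model problem, and Section 7 concludes.

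## 2. Preliminaries

Absolute values and inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $e$ for the vector of ones and $e_i$ for the unit vectors. For a matrix $A$ with positive diagonal part $D_A$, let
$$J=I-D_A^{-1}A,\qquad \varrho(A)=\rho(|J|).$$
Such a matrix is an $H_+$-matrix if and only if $\varrho(A)<1$, and it is an $M$-matrix if in addition $J\ge0$ [22]. A $P$-matrix is a matrix whose principal minors are all positive.

**Lemma 1.** ([1]) *$H_+$-matrices and SPD matrices are $P$-matrices. If $A$ is a $P$-matrix, then LCP$(A,q)$ has exactly one solution $z^*(q)$ for each $q$.*

Let $A$ be a $P$-matrix. For a *pattern* $s\in\{0,1\}^n$, put
$$\Pi_s=\operatorname{diag}(s),\qquad S=2\Pi_s-I,\qquad B_s=A\Pi_s+I-\Pi_s .$$
Let $A[s]$ be the principal submatrix on the support of $s$, and let $G_s$ be $A[s]^{-1}$ padded with zeros to size $n\times n$. Then $\det B_s=\det A[s]$, where the empty determinant is $1$.

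Put $y^*(q)=z^*(q)-(Az^*(q)+q)$. The cones
$$K_s=\{q:Sy^*(q)\ge0\}=\{-B_sy:Sy\ge0\}$$
cover $\mathbb R^n$, and $\operatorname{int}K_s=\{q:Sy^*(q)>0\}$. On $K_s$ we have
$$y^*(q)=-B_s^{-1}q,\qquad z^*(q)=-G_sq.\tag{2.1}$$

For $f:\{0,1\}^n\to\mathbb R$, let $\mathcal E_d(f)$ be the least uniform error of approximation by real polynomials of degree *less than* $d$. We write $\mathrm{AND}_n(s)=s_1\cdots s_n$.

**Lemma 2.** ([23]) *Let $\pi$ be a real polynomial of degree at most $d$ with $|\pi|\le1$ on $[0,1]$. Then $|\pi'|\le2d^2$ on $[0,1]$, and $|\pi((1+\sigma)^2/(4\sigma))|\le\sigma^{-d}$ for $0<\sigma<1$.*

**Lemma 3.** ([24, Section 9.5]) *For $0\le d\le n$, the discrete Chebyshev polynomial $Q_d$ with $Q_d(0)=1$ is orthogonal on $\{0,\dots,n\}$ to all polynomials of degree less than $d$, and*
$$\sum_{x=0}^nQ_d(x)^2=\frac{(n+d+1)!\,(n-d)!}{(2d+1)\,(n!)^2}.$$

The next three lemmas are needed only in Section 5.

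**Lemma 4.** ([25, Theorem 1.6]) *For each $D$ there are $C,\gamma>0$ with the following property. If $\pi$ is a polynomial of degree at most $D$ on $\{0,1\}^N$, then at most $C2^NN^{1-\gamma}$ edges of the cube join $\{\pi\le0\}$ to its complement.*

**Lemma 5.** ([26]; see also [27, Theorems 1.4 and 2.6]) *Consider the matrix indexed by $X,Y\in\{0,1\}^t$ whose entry is $1$ if $X^\top Y=0$ and $0$ otherwise. There is $c>0$ such that, for all large $t$, every real matrix within $1/8$ of it in each entry has rank at least $2^{c\sqrt t}$.*

**Lemma 6.** ([28]) *There is $c_0>0$ such that, for every large even $\nu$, some $3$-regular graph on $\nu$ vertices has at least $c_0\nu$ edges between every set of $\nu/2$ vertices and its complement.*

## 3. The method and convergence

We first describe the general stationary simultaneous method.

**Algorithm 3.1.** (**The general modulus iteration**) *Choose an integer $p\ge1$, matrices $E\in\mathbb R^{n\times p}$, $F\in\mathbb R^{n\times n}$, $P\in\mathbb R^{p\times p}$, $Q,R\in\mathbb R^{p\times n}$, and a linear map $Z$. All of these may depend on $A$, but not on $q$. Starting from $u^0\in\mathbb R^p$, iterate*
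$$x^k=Eu^k+Fq,\qquad u^{k+1}=Pu^k+Q|x^k|+Rq,\qquad z^k=Z(u^k,|x^k|,q).\tag{3.1}$$

We call $p$ the *storage*. The method *has factor* $r\in(0,1)$ for $A$ if the following conditions hold for every $q$.

(a) The recursion has exactly one fixed point $u^*(q)$, and its output there is $z^*(q)$.

(b) There is a constant $c$ such that $\|u^k-u^*\|\le cr^k\|u^0-u^*\|$ for all $k$ and all $u^0$ near $u^*$.

The constant and the neighborhood may depend on $A$, $q$ and the method. In particular, the choice of norm is irrelevant. A method with factor $r$ also has every factor in $(r,1)$.

**Remark 3.1.** Algorithm 1.1 has the form (3.1) with $p=n$. Algorithm 1.2 has this form with $u^k=(z^k,z^{k-1})$ and $p=2n$. Keeping a fixed number of earlier iterates and earlier moduli needs $p=O(n)$. The linear systems may be solved exactly or by any fixed linear procedure, such as an incomplete factorization or a linear multigrid cycle.

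The method that turns out to be optimal is the following member of the NMMS family [9]. It is also a special case of Algorithm 1.2.

**Algorithm 3.2.** *Let $\varrho(A)\le\varrho$ with $0<\varrho<1$, and let $\omega$ be given by (1.2). Starting from any $z^0\in\mathbb R^n$, iterate*
$$(\omega D_A+A)z^{k+1}=|(A-\omega D_A)z^k+q|-q.\tag{3.2}$$

Its analysis combines a diagonal scaling with the Cayley transform estimate familiar from [15, 16].

**Theorem 3.1.** *Let $A$ be an $H_+$-matrix with $\varrho(A)\le\varrho$, where $0<\varrho<1$.*

*(i) If $V$ is a positive diagonal matrix with $\|VJV^{-1}\|\le\varrho$, then Algorithm 3.2 satisfies*
$$\|V(z^k-z^*)\|\le\frac{1+r_*}{1-r_*}\,r_*^k\,\|V(z^0-z^*)\|\tag{3.3}$$
*for all $q$, $z^0$ and $k$. Such a $V$ exists if $A$ is irreducible or if $\varrho(A)<\varrho$.*

*(ii) In all cases, Algorithm 3.2 converges from every $z^0$ and has every factor $r\in(r_*,1)$.*

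*Proof.* (i) Put $\hat A=VD_A^{-1}AV^{-1}$, $\hat z^k=Vz^k$, $\hat q=VD_A^{-1}q$ and $x^k=(\omega I-\hat A)\hat z^k-\hat q$. Since $\|I-\hat A\|\le\varrho$, we have
$$\|(\omega I+\hat A)^{-1}\|\le\frac1{1+\omega-\varrho},\qquad\|\omega I-\hat A\|\le1-\omega+\varrho.\tag{3.4}$$
By complementarity, $z^*$ is a fixed point of (3.2). With $W=(\omega I-\hat A)(\omega I+\hat A)^{-1}$, subtraction gives
$$\hat z^{k+1}-\hat z^*=(\omega I+\hat A)^{-1}(|x^k|-|x^*|),\qquad x^{k+1}-x^*=W(|x^k|-|x^*|).\tag{3.5}$$

For $y\ne0$, the inequality $\|y-\hat Ay\|^2\le\varrho^2\|y\|^2$ says that
$$a:=\|\hat Ay\|^2+\omega^2\|y\|^2\le b:=2y^\top\hat Ay .$$
Consequently,
$$\frac{\|(\omega I-\hat A)y\|^2}{\|(\omega I+\hat A)y\|^2}=\frac{a-\omega b}{a+\omega b}\le\frac{1-\omega}{1+\omega}=r_*^2,$$
so $\|W\|\le r_*$. The product of the two bounds in (3.4) equals $r_*(1+r_*)/(1-r_*)$. Hence (3.5) yields (3.3).

Under either of the two additional assumptions, there are positive vectors $f,g$ with $|J|f\le\varrho f$ and $|J|^\top g\le\varrho g$. In the irreducible case, take Perron vectors. In the other case, take $(\varrho I-|J|)^{-1}e$ and $(\varrho I-|J|^\top)^{-1}e$. Let $V=\operatorname{diag}(\sqrt{g_i/f_i})$ and $w_i=\sqrt{f_ig_i}$. Both $V|J|V^{-1}$ and its transpose map $w$ to a vector at most $\varrho w$. Schur's test gives $\|VJV^{-1}\|\le\|V|J|V^{-1}\|\le\varrho$.

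(ii) For $\varrho<\varrho'<1$, choose $V$ with $\|I-\hat A\|\le\varrho'$. The matrix $\tilde A=I-(\varrho/\varrho')(I-\hat A)$ satisfies $\|I-\tilde A\|\le\varrho$ and $\|\tilde A-\hat A\|\le\varrho'-\varrho$. The inverses of $\omega I+\hat A$ and $\omega I+\tilde A$ have norm at most $1/\omega$, and $W=2\omega(\omega I+\hat A)^{-1}-I$. Therefore
$$\|W\|\le r_*+2(\varrho'-\varrho)/\omega .$$
Take $\varrho'$ close to $\varrho$ and use (3.5). □

**Remark 3.2.** For $M=A$ and $\Omega=D_A$, the comparison matrix analysis gives the factor $\varrho(A)/(2-\varrho(A))$. This is the true factor when $A$ is an $M$-matrix and $z^*>0$, since the local iteration matrix is then $(2I-J)^{-1}J$. For Algorithm 3.2 with $\varrho=\varrho(A)$, the same analysis gives $(1-\omega+\varrho)/(1+\omega-\varrho)$, which exceeds $1$ when $\varrho>1/\sqrt2$. In that range it does not even show convergence for the optimal parameter. Table 1 evaluates the formulas.

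**Table 1.** Worst-case factors for $M=A$.

| $\varrho$ | 0.9 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|
| $\Omega=D_A$ | 0.8182 | 0.9802 | 0.9980 | 0.9998 |
| $\Omega=\omega D_A$ | 0.6268 | 0.8676 | 0.9562 | 0.9860 |

## 4. Lower bounds for stationary methods

Algorithm 3.1 does not prescribe what $x^k$ represents. We first show that condition (a) determines its limit up to scaling. Put $x^*(q)=Eu^*(q)+Fq$. The components of $x$ can be permuted and negated without changing $u^k$ or $z^k$, by adjusting $E$, $F$, $Q$ and $Z$.

**Lemma 7.** *Let $A$ be a $P$-matrix, and let Algorithm 3.1 satisfy (a). After permuting and negating components of $x$, there are positive numbers $\gamma_j(0),\gamma_j(1)$ such that*
$$x_j^*(q)=\gamma_j(s_j)\,y_j^*(q)\qquad\text{for all }s,\ q\in K_s\text{ and }j.\tag{4.1}$$

*Proof.* For $\sigma\in\{0,1\}^n$, put $\Sigma=2\Pi_\sigma-I$ and $C_\sigma=\{q:\Sigma x^*(q)\ge0\}$. By (a), the graph of $u^*$ over $C_\sigma$ is the polyhedral cone
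$$\{(q,u):\ \Sigma(Eu+Fq)\ge0,\ \ u=Pu+Q\Sigma(Eu+Fq)+Rq\}.$$
Hence $C_\sigma$ is a polyhedral cone, and on it $u^*$, $x^*$, $|x^*|$ and $z^*$ agree with linear maps. The cones $C_\sigma$ cover $\mathbb R^n$, and therefore so do the full-dimensional ones.

The matrices $G_s$ are pairwise distinct. By (2.1), the interior of a full-dimensional $C_\sigma$ meets $\operatorname{int}K_s$ for exactly one $s$, and then $C_\sigma\subseteq K_s$. Conversely, every point of $\operatorname{int}K_s$ lies in some full-dimensional $C_\sigma$, and this cone must be contained in $K_s$. Both families have $2^n$ members. It follows that there is a bijection $s\mapsto\sigma(s)$ with $C_{\sigma(s)}=K_s$.

If $x^*(q)$ has exactly $a$ zero entries, then $q$ lies in exactly $2^a$ of the cones $C_\sigma$. The same holds for $y^*(q)$ and the cones $K_s$. Thus $x^*(q)$ and $y^*(q)$ have equally many zero entries.

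Let $s$ and $s'$ differ in one coordinate. Choose $q\in K_s\cap K_{s'}$ such that $y^*(q)$ has a single zero entry. Then $x^*(q)$ has a single zero entry, so $\sigma(s)$ and $\sigma(s')$ differ in one coordinate. The bijection is therefore an automorphism of the cube graph, that is, a permutation of the coordinates followed by complementation of some of them. After relabeling, we may assume that $\sigma(s)=s$.

Now $x_j^*$ vanishes whenever $y_j^*$ does. On $K_s$ it is a linear function of $y^*$, so $x_j^*=\gamma_{j,s}y_j^*$ there. Interior points show that $\gamma_{j,s}>0$. If $s$ and $s'$ differ only in a coordinate $i\ne j$, their common facet shows that $\gamma_{j,s}=\gamma_{j,s'}$. Hence $\gamma_{j,s}$ depends only on $j$ and $s_j$. □

The next lemma links the convergence factor to the principal minors of $A$.

**Lemma 8.** *Suppose that Algorithm 3.1 has storage $p$ and factor $r$ for a $P$-matrix $A$. Then*
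$$-\log\det A[s]=h_0(s)+\sum_{l\ge1}h_l(s)\qquad(s\in\{0,1\}^n),\tag{4.2}$$
*where $h_0$ is affine and, for $l\ge1$, $h_l$ is a polynomial of degree at most $l$ with $|h_l(s)|\le pr^l/l$ on $\{0,1\}^n$.*

*Proof.* Relabel as in Lemma 7 and put $T_s=P+QSE$. For $q\in\operatorname{int}K_s$ we have $Sx^*(q)>0$. Near $u^*(q)$, the iteration is therefore affine with matrix $T_s$. By (b), orbits that start close enough to $u^*(q)$ stay in this region, and so $\rho(T_s)\le r$.

Consider the linear system
$$\begin{pmatrix}I-P&-QS\\-E&I\end{pmatrix}\begin{pmatrix}u\\x\end{pmatrix}=\begin{pmatrix}Rq\\Fq\end{pmatrix}.\tag{4.3}$$
Its determinant is $\det(I-T_s)>0$. Put $y^s(q)=-B_s^{-1}q$. For $q\in K_s$, the solution of (4.3) is $(u^*,x^*)$, so $x_j=\gamma_j(s_j)y_j^s(q)$. By linearity, this formula holds for every $q$.

Changing $s_j$ alters only the column of (4.3) that belongs to $x_j$, and only the $j$th column of $B_s$. By Cramer's rule, neither of the numbers
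$$\det(I-T_s)\,\gamma_j(s_j)\,y_j^s(q),\qquad\det A[s]\;y_j^s(q)$$
changes. Taking $q$ with $y^s_j(q)\ne0$ and dividing, we find that
$$\frac{\det(I-T_s)}{\det A[s]}\prod_{j=1}^n\gamma_j(s_j)$$
is independent of $s$. Now take logarithms. The function $\sum_j\log\gamma_j(s_j)$ is affine on the cube, and
$$-\log\det(I-T_s)=\sum_{l\ge1}\frac{\operatorname{tr}(T_s^l)}l .$$
Since $T_s$ is affine in $s$ and $|\operatorname{tr}(T_s^l)|\le pr^l$, the functions $h_l(s)=\operatorname{tr}(T_s^l)/l$ have the required properties. □

Approximation of $\mathrm{AND}_n$ with small error is understood up to constant factors in the degree [29]. We need the precise exponential rate, which follows from Lemma 3. For $1\le d\le n$, put
$$b_{n,d}=\frac{2d+1}{n+d+1}\binom{2n}{n-d}4^{-n}.$$

**Lemma 9.** *For $1\le d\le n$, we have $\mathcal E_d(\mathrm{AND}_n)^2\ge b_{n,d}/(n+1)$.*

*Proof.* Take a best approximation and average it over the patterns with exactly $x$ zeros, as in [19]. This gives a polynomial $\pi(x)$ of degree less than $d$. On $\{0,\dots,n\}$, it is within $\mathcal E_d(\mathrm{AND}_n)$ of the indicator $\delta_0$ of the point $0$. By Lemma 3,
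$$1=\sum_{x=0}^nQ_d(x)(\delta_0(x)-\pi(x))\le\mathcal E_d(\mathrm{AND}_n)\Big((n+1)\sum_{x=0}^nQ_d(x)^2\Big)^{1/2}.$$
Moreover, $(\sum_xQ_d(x)^2)^{-1}=b_{n,d}\,4^n/\binom{2n}n\ge b_{n,d}$. □

Let $U_n$ be the cyclic permutation matrix with $U_ne_i=e_{i+1}$ for $i<n$ and $U_ne_n=e_1$. For $n\ge2$, the matrix $A=I-\varrho U_n$ is an irreducible $M$-matrix with $\varrho(A)=\varrho$.

**Theorem 4.1.** *Let $0<\varrho<1$ and $n\ge2$. If Algorithm 3.1 has storage $p$ and factor $r$ for $A=I-\varrho U_n$, then*
$$\Big[\frac\varrho2\Big(r+\frac1r\Big)\Big]^n\le\frac1r+\frac{(n+1)p}{1-r}.\tag{4.4}$$
*In particular, any fixed factor $r<r_*$ requires storage exponential in $n$.*

*Proof.* Every proper principal submatrix of $U_n$ is nilpotent, and $\det A=1-\varrho^n$. Thus
$$-\log\det A[s]=\lambda\,\mathrm{AND}_n(s),\qquad\lambda=-\log(1-\varrho^n)\ge\varrho^n .$$
For $2\le d\le n$, truncating (4.2) after the term $l=d-1$ gives
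$$\varrho^n\,\mathcal E_d(\mathrm{AND}_n)\le\frac{pr^d}{d(1-r)} .$$
By Lemma 9 and the inequality $(n+d+1)/(2d+1)\le n+1$,
$$\varrho^{2n}4^{-n}\binom{2n}{n-d}r^{-2d}\le\frac{(n+1)^2p^2}{d^2(1-r)^2}.\tag{4.5}$$

Sum the left side of (4.5) over all $d$ from $-n$ to $n$. By the binomial theorem, the sum is $[\varrho(r+1/r)/2]^{2n}$. The terms with $d\le1$ contribute at most $r^{-2}$. The other terms contribute at most $(n+1)^2p^2/(1-r)^2$, because $\sum_{d\ge2}d^{-2}<1$. Taking square roots proves (4.4).

Finally, $r+1/r$ decreases on $(0,1)$ and equals $2/\varrho$ at $r=r_*$. Hence the base of the power in (4.4) exceeds $1$ when $r<r_*$. □

**Corollary 4.1.** *Let $p(n)\ge n$ satisfy $\log p(n)=o(n)$. For an $H_+$-matrix $A$ of order $n$, let $r(A)$ be the infimum of the factors of all instances of Algorithm 3.1 with storage at most $p(n)$. Then, for $0<\varrho<1$,*
$$\sup\{r(A):\ A\text{ is an }H_+\text{-matrix of any order},\ \varrho(A)\le\varrho\}=\frac{\varrho}{1+\sqrt{1-\varrho^2}} .$$
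*The same value is obtained if the infimum is taken over the instances of Algorithm 1.2.*

*Proof.* Algorithm 3.2 belongs to both families, so Theorem 3.1(ii) gives the upper bound. For fixed $r<r_*$, inequality (4.4) fails when $n$ is large and $p\le\max\{p(n),2n\}$. This gives the lower bound. □

## 5. Lower bounds for nonstationary methods

We now let the matrices change from step to step and remove the restriction on storage. The error is measured after finitely many steps.

A *$k$-step process* for a $P$-matrix $A$ receives $(q,z^0)$ and computes
$$x^j=\mathcal L_j(q,z^0,|x^1|,\dots,|x^{j-1}|)\quad(1\le j\le k),\qquad z=\mathcal L_{k+1}(q,z^0,|x^1|,\dots,|x^k|).\tag{5.1}$$
Here the $\mathcal L_j$ are linear maps into $\mathbb R^n$ that may depend on $A$ in any way. The process is *sign-consistent* if $Sx^j>0$ for all $j$ whenever $q\in\operatorname{int}K_s$ and $z^0=z^*(q)$.

For example, start Algorithm 1.2 with $z^1=z^0$ and let its parameters vary with the step, keeping $\Omega$ positive diagonal. If $z^0=z^*$, the argument of each modulus is, up to sign, $\Omega z^*-v^*$ with $v^*=Az^*+q$. The process is therefore sign-consistent. The same holds for Algorithm 1.1 and its two-step version [4], started from $x^0=\frac\gamma2(z^0-\Omega^{-1}(Az^0+q))$. Each half-step counts as one step.

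**Lemma 10.** *Consider a sign-consistent $k$-step process and a vector $b\in\mathbb R^n$. For each pattern $s$, use the input*
$$z^0=s,\qquad q=e-s-As-\tau b,\tag{5.2}$$
*and put $w(s)=(z-z^0)/\tau$. For every sufficiently small $\tau>0$, the map $w$ is a polynomial of degree at most $k+1$, and*
$$z^0-z^*=-\tau G_sb,\qquad z-z^*=\tau(w(s)-G_sb).\tag{5.3}$$

*Proof.* For $\tau=0$, we have $z^*=s=z^0$ and $y^*=2s-e$. Hence $q\in\operatorname{int}K_s$ and $Sx^j>0$ for all $j$. By continuity, both properties persist for small $\tau$, for all of the finitely many $s$. Then (2.1) gives (5.3). Also $|x^j|=Sx^j$. The inputs are affine in $s$, and each step raises the degree by at most one. □

**Lemma 11.** *For every $d\ge1$, there is $n\ge d$ with*
$$\varrho^n\,\mathcal E_d(\mathrm{AND}_n)>\frac{\omega r_*^d}{3(d+1)} .$$

*Proof.* The Catalan generating function $C(x)=2/(1+\sqrt{1-4x})$ satisfies [30]
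$$C(x)^a=\sum_{i\ge0}\frac a{2i+a}\binom{2i+a}ix^i .$$
With $a=2d+1$, $i=n-d$ and $x=\varrho^2/4$, this gives
$$\sum_{n\ge d}b_{n,d}\,\varrho^{2n}=\frac{2\varrho^{2d}}{(1+\omega)^{2d+1}}\ge r_*^{2d}.$$
Normalize the terms of the sum to a probability distribution on $n$. Logarithmic differentiation with respect to $\varrho^2$ shows that its mean is $(2d+1)/(2\omega)-1/2$. So the mean of $n+1$ is at most $(d+1)/\omega$.

At least half of the mass therefore lies on the values $n$ with $n+1\le n_0:=2(d+1)/\omega$. One of these values satisfies $b_{n,d}\varrho^{2n}\ge r_*^{2d}/(2n_0)$. Lemma 9 now gives $\varrho^n\mathcal E_d(\mathrm{AND}_n)\ge r_*^d/(\sqrt2\,n_0)$, and $2\sqrt2<3$. □

To allow a choice among several processes, we use many independent copies of one function.

**Lemma 12.** *Let $f:\{0,1\}^n\to\mathbb R$, $d\ge2$, $0<\varepsilon<\mathcal E_d(f)$ and $L\ge1$. There is an integer $m$ with the following property. For any $L$ polynomial maps $(\{0,1\}^n)^m\to\mathbb R^m$ of degree less than $d$, there is one point $s=(s^1,\dots,s^m)$ at which each of these maps $g$ satisfies*
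$$\sum_{i=1}^m(g_i(s)-f(s^i))^2>\varepsilon^2m.\tag{5.4}$$

*Proof.* Write $\mathcal E=\mathcal E_d(f)$. By linear programming duality, there is a function $\psi$ on $\{0,1\}^n$ that is orthogonal to all polynomials of degree less than $d$ and satisfies $\sum|\psi|=1$ and $\sum\psi f=\mathcal E$. By the Cauchy–Schwarz inequality, $\sum|\psi|(\pi-f)^2\ge\mathcal E^2$ for every such polynomial $\pi$.

Choose $\varepsilon<\varepsilon_1<\mathcal E$ and a probability distribution $\mu\ge(\varepsilon_1/\mathcal E)^2|\psi|$ whose values are multiples of $2^{-\beta}$ for some integer $\beta\ge1$. Then
$$\mathbb E_\mu(\pi-f)^2\ge\varepsilon_1^2\qquad(\deg\pi<d).\tag{5.5}$$
Write $\mu$ as the image of the uniform distribution under a map $\varphi:\{0,1\}^\beta\to\{0,1\}^n$. Put $s^i=\varphi(\xi^i)$, where $\xi=(\xi^1,\dots,\xi^m)$ is uniform on $\{0,1\}^{\beta m}$.

Fix one map $g$, and let $X$ be the set of those $\xi$ for which (5.4) fails. The left side of (5.4) is a sum of terms that each involve at most $2d$ blocks. It is therefore a polynomial of degree at most $2d\beta$ in $\xi$.

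An *$i$-fiber* is a subcube obtained by fixing all blocks except $\xi^i$. Let $X_i$ be the union of the $i$-fibers contained in $X$. An $i$-fiber that meets $X\setminus X_i$ contains an edge joining $X$ to its complement. By Lemma 4,
$$\frac1m\sum_{i=1}^m\Pr(X\setminus X_i)\le\eta_m:=\frac{2^\beta C(\beta m)^{1-\gamma}}m .$$
Here $\eta_m\to0$, and $\eta_m$ does not depend on $g$.

On an $i$-fiber, $g_i$ is a polynomial of degree less than $d$ in $s^i$, so (5.5) applies. Hence
$$\varepsilon^2\Pr(X)\ge\frac1m\sum_{i=1}^m\mathbb E\big[\mathbf 1_{X_i}\,(g_i(s)-f(s^i))^2\big]\ge\varepsilon_1^2(\Pr(X)-\eta_m).$$
It follows that $\Pr(X)\le\varepsilon_1^2\eta_m/(\varepsilon_1^2-\varepsilon^2)$, which is less than $1/L$ for large $m$. The $L$ exceptional sets then do not cover the cube. □

**Theorem 5.1.** *Let $0<\varrho<1$ and $k,L\ge1$. There is an $M$-matrix $A$ with $D_A=I$ and $\|J\|=\varrho(A)=\varrho$ that has the following property. For any $L$ sign-consistent $k$-step processes for $A$, there is one input $(q,z^0)$ with $z^0\ge0$ on which every one of the outputs satisfies*
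$$\|z-z^*\|>\frac{(1-\varrho)\,\omega\,r_*^2}{3(k+3)}\;r_*^k\,\|z^0-z^*\|.\tag{5.6}$$

*Proof.* Put $d=k+2$ and $\varepsilon=\omega r_*^d/(3(d+1))$, and take $n$ from Lemma 11. For the matrix $I-\varrho U_n$, the Neumann series gives
$$f(s):=e_n^\top G_se_1=\frac{\varrho^{n-1}}{1-\varrho^n}\,\mathrm{AND}_n(s),$$
so $\mathcal E_d(f)>\varepsilon$. Take $m$ from Lemma 12. Let $A$ be block diagonal with $m$ blocks $I-\varrho U_n$, and let $b$ consist of $m$ copies of $e_1$.

Apply Lemma 10 to the $L$ processes with a common $\tau$. For each process, let $g_i(s)$ be the last entry of the $i$th block of $w(s)$. Lemma 12 gives one pattern $s$ for which $\|w(s)-G_sb\|>\varepsilon\sqrt m$ holds for all $L$ processes. Since $\|G_sb\|\le\sqrt m/(1-\varrho)$, inequality (5.6) follows from (5.3). □

For this matrix, (3.3) holds with $V=I$. The two bounds thus differ by a factor $O(k)$ for fixed $\varrho$. The $L$ processes may represent, for example, the grid of values of $\theta$ searched in [10]. The order of $A$ depends on $\varrho$, $k$ and $L$.

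The next bound applies to each SPD matrix separately.

**Theorem 5.2.** *Let $A$ be SPD and put $\chi(A)=\|A^{-1}\|/\max_i(A^{-1})_{ii}$. If a sign-consistent $k$-step process satisfies $\|z-z^*\|\le\frac1{10}\|z^0-z^*\|$ for all $q$ and $z^0\ge0$, then*
$$k+1\ge\tfrac12\sqrt{\chi(A)} .$$

*Proof.* Write $\chi=\chi(A)\ge1$ and $\lambda=\|A^{-1}\|$. Let $b$ be a unit vector with $A^{-1}b=\lambda b$, and put
$$f(s)=b^\top G_sb=\max\{2b^\top y-y^\top Ay:\ y=\Pi_sy\}.$$
Then $0\le f\le\lambda$ and $f(e)=\lambda$. For $c=\theta(I-\Pi_s)b$, replacing $b$ by $b-c$ does not change the maximum. Dropping the constraint then gives $f(s)\le(b-c)^\top A^{-1}(b-c)$.

Let the $s_i$ be independent, each equal to $0$ with probability $t$. Then
$$\mathbb Ef\le\lambda(1-\theta t)^2+\theta^2t(1-t)\sum_ib_i^2(A^{-1})_{ii}\le\lambda\big[(1-\theta t)^2+\theta^2t/\chi\big].$$
For $t=1/\chi$ and $\theta=\chi/2$, this gives $\mathbb Ef\le\lambda/2$.

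By Lemma 10, $|b^\top w(s)-f(s)|\le\|G_sb\|/10\le\lambda/10$. Thus $\pi(t)=\mathbb E[b^\top w(s)]/\lambda$ is a polynomial of degree at most $k+1$ with
$$|\pi-\tfrac12|\le\tfrac35\ \text{ on }[0,1],\qquad\pi(0)-\pi(1/\chi)\ge\tfrac3{10}.$$
Lemma 2 and the mean value theorem give $\frac3{10}\chi\le\frac65(k+1)^2$. □

Projected SOR [31] and the accelerated MMS method [6] use new moduli within the same sweep, so the degree argument does not apply to them. Define a *successive process with $k$ sweeps* as in (5.1), except that $x_i^j$ may also depend linearly on the numbers $|x_{i'}^j|$ for which $i'$ precedes $i$ in sweep $j$. Each sweep follows one fixed ordering of the indices, either forward or backward. The ordering may depend on $A$. Sign-consistency is defined as before.

For these processes we replace degree by rank. An expander graph deals with all orderings at once, a device familiar from lower bounds for branching programs.

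**Theorem 5.3.** *There is $c>0$ such that, for every large $\kappa$, some SPD matrix $A$ of order at most $\kappa$ and condition number at most $\kappa$ has the following property. If a sign-consistent successive process with $k$ sweeps satisfies $\|z-z^*\|\le10^{-2}\|z^0-z^*\|$ for all $q$ and $z^0\ge0$, then $k\ge c\sqrt\kappa/\log\kappa$.*

*Proof.* Take a graph from Lemma 6 with $\nu$ vertices and $m=3\nu/2$ edges, where $\nu$ is the largest even number with $10400m\le\kappa$. Put $\delta=1/(20m)$. Let $y$ consist of one variable $\zeta$, a variable $\xi_u$ for each vertex and a variable $\eta_{uv}$ for each edge. Define $A$ by
$$y^\top Ay=\sum_{uv}\Big(\xi_u+\xi_v+\eta_{uv}-\frac\zeta{\sqrt m}\Big)^2+\delta\zeta^2+\frac\delta{40}\big(\|\xi\|^2+\|\eta\|^2\big).$$
Its order is $n=1+\nu+m\le\kappa$. The sum over the edges is at most $12\|\xi\|^2+4\|\eta\|^2+4\zeta^2$. Hence the eigenvalues lie in $[\delta/40,13]$, and the condition number is at most $10400m$.

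Cut the ordering of the process into two segments that each contain $\nu/2$ vertex variables. From the edges joining the two halves, choose greedily a matching $u_1v_1,\dots,u_tv_t$ with $t\ge c_0\nu/5$, where the $\xi_{u_i}$ belong to the first segment. For $X,Y\in\{0,1\}^t$, define a pattern $s$ by the values
$$1-X_i\ \text{ at }\xi_{u_i},\qquad1-Y_i\ \text{ at }\xi_{v_i},\qquad0\ \text{ at }\eta_{u_iv_i},$$
and the value $1$ elsewhere. Let $b$ be the unit vector belonging to $\zeta$. Then
$$f(s):=b^\top G_sb=1\big/\min\{y^\top Ay:\ y=\Pi_sy,\ \zeta=1\}\le1/\delta .$$

If $X^\top Y>0$, one of the squares is forced to equal $1/m$. The minimum is then at least $21\delta$.

If $X^\top Y=0$, set $\xi=1/\sqrt m$ at one permitted endpoint of each matching edge, and $\xi=0$ at all other vertices. The squares of the matching edges vanish. The remaining squares can be made zero with $|\eta_{uv}|\le1/\sqrt m$. The minimum is then at most $21\delta/20$.

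Thus $\delta f(s)$ is within $1/21$ of the matrix in Lemma 5. Moreover, $f(s)=(G_sb)^\top A(G_sb)\ge(\delta/40)\|G_sb\|^2$, so $\|G_sb\|\le\sqrt{40}/\delta$.

Use the inputs (5.2). The continuity argument of Lemma 10 again gives $|x^j|=Sx^j$ and (5.3). Therefore the matrix $H(X,Y)=\delta\,b^\top w(s)$ is within $1/21+\sqrt{40}/100<1/8$ of the matrix in Lemma 5. Hence $\log_2\operatorname{rank}H\ge c_1\sqrt\kappa$ for an absolute constant $c_1>0$.

It remains to bound the rank from above. Let $S'$ be the part of $S$ on the first segment, which depends only on $X$. In sweep $j$, the part $x'$ of $x^j$ on this segment satisfies $x'=a+L_jS'x'$. Here $L_j$ is a constant strictly triangular matrix, and $a$ is a linear function of the inputs and the moduli computed earlier. So
$$|x'|=\Gamma_j(X)\,a,\qquad\Gamma_j(X)=S'(I-L_jS')^{-1}.$$
The corresponding matrices for the second segment depend only on $Y$.

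Fix $Y$. By induction over the sweeps, each computed quantity is a linear combination of products of an affine function of $X$ with at most one entry from each of $\Gamma_1(X),\dots,\Gamma_k(X)$. These products span a space that is independent of $Y$. Therefore
$$\operatorname{rank}H\le(n+1)(n^2+1)^k\le(n+1)^{2k+1}.$$
Comparing the two bounds proves the theorem. □

The exponent $1/2$ cannot be increased. Indeed, a positive multiple $\hat A$ of an SPD matrix with condition number at most $\kappa$ satisfies $\|I-\hat A\|\le(\kappa-1)/(\kappa+1)$. The proof of Theorem 3.1 then gives two digits in $O(\sqrt\kappa\log\kappa)$ steps.

## 6. The model problem

The matrices above were constructed to be difficult. We now turn to the standard test matrix of [3, 10] with zero shift,
$$A=\mathbf{Tridiag}(-I_m,\ \mathbf{tridiag}(-1,4,-1),\ -I_m)\in\mathbb R^{m^2\times m^2},\qquad m\ge2,\tag{6.1}$$
which is the five-point Laplacian with mesh width $h=1/(m+1)$. Here $\varrho(A)=\cos\pi h$, so Algorithm 3.2 with $\Omega=4\sin(\pi h)I$ has the factor
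$$\frac{\cos\pi h}{1+\sin\pi h}=1-\pi h+O(h^2).$$
Linear systems with this matrix admit mesh-independent iterations. The next theorem shows that building them into a simultaneous modulus method gains at most logarithmic factors over Algorithm 3.2.

**Theorem 6.1.** *Let $A$ be given by (6.1).*

*(i) There is an absolute constant $C$ such that, if Algorithm 3.1 has storage $p$ and factor $r$ for $A$, then*
$$1-r\le\frac Cm\sqrt{\log m\,\log(mp)} .$$

*(ii) If a sign-consistent $k$-step process satisfies $\|z-z^*\|\le\frac1{10}\|z^0-z^*\|$ for all $q$ and $z^0\ge0$, then*
$$k+1\ge\frac{m+1}{4\pi\sqrt{1+\log m}} .$$

*Proof.* For $1\le a,b\le m$, the eigenvalues of $A$ are
$$4\sin^2(a\pi h/2)+4\sin^2(b\pi h/2)\ge4h^2(a^2+b^2).$$
The entries of the usual orthonormal eigenvectors have squares at most $4h^2$. Hence
$$(A^{-1})_{ii}\le\sum_{a,b=1}^m\frac1{a^2+b^2}\le2(1+\log m).\tag{6.2}$$
Also $\|A^{-1}\|\ge1/(2\pi^2h^2)$. Part (ii) now follows from Theorem 5.2.

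For (i), let the $s_i$ be independent, each equal to $1$ with probability $t$, and put
$$\Phi(t)=\mathbb E\big[-\log\det(I-\Pi_sJ\Pi_s)\big].$$
The classical expansion of the logarithm of a determinant in closed walks gives
$$\Phi(t)=\sum_{l\ge1}\frac1l\sum_{i_0,\dots,i_{l-1}}J_{i_0i_1}J_{i_1i_2}\cdots J_{i_{l-1}i_0}\;t^{\#\{i_0,\dots,i_{l-1}\}}.\tag{6.3}$$
Thus $\Phi$ is a polynomial of degree at most $m^2$ with nonnegative coefficients, and $\Phi(0)=0$. We estimate it from both sides at a point $t>1$.

*Step I: lower estimate.* Let $l=2/h^2$, which is an even integer. Then $\operatorname{tr}J^l\ge(\cos\pi h)^l\ge c_1$ for an absolute constant $c_1>0$.

The eigenvalues of $J$ are $(\cos a\pi h+\cos b\pi h)/2$. Their absolute values are at most $1-h^2(a'^2+b'^2)$, where $a'=\min\{a,m+1-a\}$ and $b'$ is defined likewise. Therefore the positive semidefinite matrix $Y=(J^2)^{l/4}$ satisfies
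$$\operatorname{tr}Y\le4\Big(\sum_{a\ge1}\exp(-a^2)\Big)^2\le1,\qquad0\le(J^j)_{ii}\le Y_{ii}\quad(j\ge l/2).$$

Choose a closed walk of length $l$ with probability proportional to its weight $J_{i_0i_1}\cdots J_{i_{l-1}i_0}$. Let $\nu_j$ be the number of occurrences of the vertex $i_j$ among $i_0,\dots,i_{l-1}$. Since $\sum_{j\ge0}J^j=4A^{-1}$, estimate (6.2) gives
$$\mathbb E\nu_0=\frac1{\operatorname{tr}J^l}\sum_i\sum_{j=0}^{l-1}(J^j)_{ii}(J^{l-j})_{ii}\le\frac8{c_1}\sum_iY_{ii}(A^{-1})_{ii}\le\frac{16}{c_1}(1+\log m).$$
The number of distinct vertices of the walk is $\sum_j1/\nu_j$. By cyclic symmetry and Jensen's inequality, its mean is at least $l/\mathbb E\nu_0\ge c_2m^2/\log m$, with an absolute constant $c_2>0$. Keeping only this $l$ in (6.3) and using Jensen's inequality again, we obtain
$$\Phi(t)\ge\frac{c_1}l\,t^{\,c_2m^2/\log m}\qquad(t\ge1).\tag{6.4}$$

*Step II: upper estimate.* The claim is immediate if $r>1-1/m$. A factor below $1/2$ may be replaced by $1/2$ at the cost of doubling $C$. So assume $1/2\le r\le1-1/m$, and put
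$$\sigma=\sqrt r,\qquad t=\frac{(1+\sigma)^2}{4\sigma},\qquad\Lambda=-\log(1-\sigma).$$
Then $1+(1-r)^2/16\le t\le2$ and $\Lambda\le\log(2m)$.

The functions $\log\det A[s]$ and $\log\det(I-\Pi_sJ\Pi_s)$ differ by an affine function of $s$. Taking expectations in Lemma 8 therefore gives $\Phi=\pi_0+\sum_{j\ge1}\pi_j$ on $[0,1]$. Here $\pi_0$ is affine, $\deg\pi_j\le\min\{j,m^2\}$, and $|\pi_j|\le pr^j/j$ on $[0,1]$. The series converges in a finite-dimensional space of polynomials, so the identity holds on all of $\mathbb R$.

By Lemma 2, $\sum_{j\ge1}|\pi_j|\le p\Lambda$ at each of the points $0$, $1$ and $t$. Since $\pi_0(t)=t\pi_0(1)-(t-1)\pi_0(0)$, it follows that
$$\Phi(t)\le t\,(\Phi(1)+2p\Lambda)\le4m^2\log(m+1)+4p\log(2m).\tag{6.5}$$
The last step uses $\Phi(1)\le-m^2\log(1-\cos\pi h)$ and $1-\cos\pi h\ge2h^2$.

Finally, $\log t\ge(1-r)^2/32$. Taking logarithms in (6.4) and (6.5) gives
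$$(1-r)^2\,\frac{m^2}{\log m}\le C_1\log(mp)$$
with an absolute constant $C_1$. This proves (i). □

## 7. Conclusions

On $H_+$-matrices with $\varrho(A)\le\varrho$, the best worst-case factor of stationary simultaneous modulus methods with subexponential storage is $\varrho/(1+\sqrt{1-\varrho^2})$. It is attained with $M=A$ and $\Omega=\sqrt{1-\varrho^2}\,D_A$. Further splittings, sweeps and relaxation parameters can make a step cheaper or help on particular problems, but they cannot lower this factor.

Two questions remain open here. The first is the best factor on $H_+$-matrices when the moduli are evaluated successively, since Theorem 5.3 concerns SPD matrices only. The second is whether the logarithms in Theorems 5.3 and 6.1 can be removed. Our bounds do not apply to methods that rebuild their matrices from the current iterate, such as Newton and active-set methods.
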